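\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Every-Interval Algorithms and the Exact Rate of Gradient Descent for Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anytime algorithm for online convex optimization with adversarial constraints controls the regret and the cumulative constraint violation (CCV) on every prefix of the rounds. We determine what can be guaranteed on every \emph{interval}, in each fixed dimension $d$. We give a horizon-free policy with $\tilde O(\sqrt{|I|})$ regret and $O(|I|^{(d-1)/(d+5)})$ CCV on every interval $I$, and prove that this exponent is optimal. Square-root bounds on both quantities therefore extend from prefixes to intervals if and only if $d\le7$. When $\tilde O(\sqrt T)$ regret is allowed on every interval, the policy has CCV $O(T^{(d-1)/(2(d+3))})$, which meets the exponent of a lower bound of Sarkar and Sinha. For exp-concave costs with logarithmic interval regret, the optimal exponent is $(d-1)/(d+3)$.

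We also settle the worst-case CCV of the basic anytime algorithm, online gradient descent with projection onto the constraints seen so far. It is $\Theta(t^{1/2-2^{-d}})$. The upper bound is new for every $d\ge2$, and the lower bound is new for every $d\ge3$. They come from a sharp inequality between the length of a path and the growth of its convex hull.
\end{abstract}

\section{Introduction}
In Constrained Online Convex Optimization (COCO), a learner picks an action in a convex subset of $\R^d$ and is then shown a convex cost and a convex constraint. It aims for small regret against feasible fixed actions and for small cumulative constraint violation (CCV). \citet{SV24} obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV for a known horizon $T$. \citet{SS25} made these bounds \emph{anytime}, so that they hold with $t$ in place of $T$ on every prefix $[1,t]$.

An anytime bound frees the end of the evaluation window but still fixes its start. A policy can satisfy it while performing badly over a long recent stretch. Without constraints this is cheap to repair, since $\tilde O(\sqrt{|I|})$ regret is achievable on all intervals $I$ at once \citep{DGS15,JOWW17}. With constraints, \citet{SS26} showed that even a weak interval guarantee forces polynomial CCV, but they did not match their lower bound. Our first question is: \emph{how much violation is needed for low regret on every interval?}

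The second question concerns the most natural policy for COCO, online gradient descent (OGD) with projection onto all constraints revealed so far. It is anytime and has $O(\sqrt T)$ regret on every interval. Four recent papers study its CCV \citep{VS25,BMV26a,BMV26b,SS26}. They leave a polynomial gap in every dimension $d\ge2$, and for $d\ge3$ they do not decide whether it is $o(\sqrt T)$. \emph{What is the true violation of projected gradient descent?}

We answer both questions in every fixed dimension (Table~\ref{tab}). Our contributions are as follows.
\begin{itemize}
\item We give a policy with $\tilde O(\sqrt{|I|})$ regret and $O(|I|^{(d-1)/(d+5)})$ CCV on every interval (Theorem~\ref{thm:main}). No policy has a smaller exponent (Theorem~\ref{thm:lower}). Hence the square-root bounds of \citet{SS25} have an every-interval analogue exactly when $d\le7$.
\item With another parameter choice, the same policy attains the exponent in the lower bound of \citet{SS26}. A variant gives the optimal exponent for exp-concave and strongly convex costs (Theorem~\ref{thm:exp}).
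\item We prove that the worst-case CCV of projected OGD is $\Theta(t^{1/2-2^{-d}})$, with no logarithmic gap (Theorem~\ref{thm:ogd}). The geometric inequality behind this result (Theorem~\ref{thm:hull}) applies to every policy that respects the past constraints.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Setting & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Regret $\tilde O(\sqrt{|I|})$ on all $I$ & $T^{\frac{d-1}{2(d+3)}}$ & -- & $\tilde\Theta(T^{\frac{d-1}{d+5}})$\\
Regret $\tilde O(\sqrt T)$ on all $I$ & $T^{\frac{d-1}{2(d+3)}}$ & $\sqrt T$; $T^{1/3}$ if $d=2$ & $\tilde\Theta(T^{\frac{d-1}{2(d+3)}})$\\
Exp-concave, $O(\log T)$ on all $I$ & -- & -- & $\tilde\Theta(T^{\frac{d-1}{d+3}})$\\
Projected OGD & $T^{\frac12-\frac1{2d}}$ & $\sqrt T$; $T^{1/3}$ if $d=2$ & $\Theta(T^{\frac12-2^{-d}})$\\
\bottomrule
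\end{tabular}
\caption{Worst-case CCV in fixed dimension $d\ge2$. The earlier bounds, shown without logarithms, are from \citet{SS26} and \citet{BMV26a,BMV26b}.}
\label{tab}
\end{table}

\section{Related Works}
\citet{MTY09} showed that a learner cannot in general compete with actions that satisfy adversarial constraints only on average. Much of the later work therefore uses comparators that are feasible on every round, for fixed constraints \citep{MJY12} and for adversarial ones \citep{GLWY22,SV24,SS25}. \citet{SV25} obtained CCV below $\sqrt T$ by accepting regret above $\sqrt T$.

Projected OGD for COCO was proposed by \citet{VS25}, who proved instance-dependent CCV bounds. \citet{BMV26a} proved $O(T^{1/3})$ in the plane. \citet{SS26} proved $O(\sqrt T)$ in every fixed dimension, and $O(\log T)$ for strongly convex costs, using the finite length of self-contracted curves \citep{MP91,ST17}. \citet{SC26} obtained these orders with polynomial dependence on $d$ through convex body chasing. The lower bound $\Omega(T^{(d-1)/(2d)})$ for projected OGD is due to \citet{BMV26b}. The lower bound $\Omega(T^{(d-1)/(2(d+3))})$ under weak interval regret is due to \citet{SS26}. Our Theorem~\ref{thm:lower} uses their layered sphere packing with a different phase length. The main new content of our interval results is thus the matching policy.

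Several of our tools are standard. Experts indexed by starting times come from \citet{HS09}. Multiplicative updates with several learning rates come from \citet{GSE14} and \citet{KE15}, and a continuum of experts appears in \citet{HAK07}. Shrinking a set towards an interior point is used by \citet{FKM05}. The volume of a parallel body serves as a potential in contextual search \citep{LPS21}.

\section{Problem formulation}
Let $\X\subset\R^d$ be compact and convex, with Euclidean diameter $D>0$. On round $t\ge1$ the learner plays $x_t\in\X$. An adaptive adversary then reveals convex functions $f_t,g_t:\X\to\R$ that have subgradients of norm at most $G$ at every point. Put $S_0=\X$ and
\[
S_t=\{x\in\X: g_\tau(x)\le0\text{ for all }\tau\le t\}.
\]
As usual, $\X^\star=\bigcap_tS_t$ is assumed to be non-empty. For an interval of rounds $I=[a,b]$, define
\[
\Reg_I=\sup_{x^\star\in S_b}\sum_{t\in I}\big(f_t(x_t)-f_t(x^\star)\big),\qquad
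\CCV_I=\sum_{t\in I}\big(g_t(x_t)\big)^+ .
\]
We abbreviate $\CCV_{[1,t]}$ to $\CCV_t$. Our upper bounds hold against all of $S_b\supseteq\X^\star$, while our lower bounds assume a regret guarantee only against $\X^\star$.

The Euclidean projection onto $K$ is $\Pi_K$. The letter $C$ denotes absolute constants, and $C_d,c_d$ denote positive constants that depend only on $d$. They may change from line to line. The notation $\tilde O$ hides powers of the logarithm of the current time. We set $\Lambda_t=d(1+\log t)$.

\section{Every-interval bounds on Regret and Cumulative Constraint Violation}
\subsection{Technical Overview}
Each constraint cuts a piece off the current feasible set. We classify the cuts by their depth relative to that set. Cuts of relative depth at least $w$ can cause only $O(w^{-(d-1)/2})$ violation in total, for geometric reasons. Shallower cuts can be dodged by moving a fraction $w$ of the way to the centroid. Dodging costs up to $w$ in regret per round, which is too much to pay on all rounds.

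We make the violations pay for the dodging. A shallow cut is small on the whole feasible set, so it can enter the surrogate cost with a multiplier as large as $w^{-2}$. A violation of size $v$ then lowers the regret bound by about $v/w^2$. We store this gain in a virtual queue and spend it on about $v/w^3$ rounds of dodging. Shallow cuts can therefore cause only about $|I|w^3$ violation on $I$. Balancing the two terms gives the exponent $(d-1)/(d+5)$.

Short intervals need experts with large learning rates, and these cannot tolerate a large multiplier. We therefore keep each expert inside the feasible set, at a depth proportional to its learning rate. The fast experts are then never reached by shallow cuts.

\subsection{Preliminaries: The Depth of a Cut}
Let $K_0\subset\R^d$ be compact and convex with diameter at most one. Let $K_t=K_{t-1}\cap\{\tilde g_t\le0\}$ be non-empty, where $\tilde g_t$ is affine with gradient of norm at most one. Let $c_t$ be the centroid of $K_{t-1}$ in its affine hull, and put
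\[
K_{t-1}^w=(1-w)K_{t-1}+wc_t,\qquad 0\le w\le1.
\]
These sets shrink as $w$ grows. The \emph{depth} $\sigma_t$ is the least $w\in[0,1]$ for which $\tilde g_t\le0$ on $K_{t-1}^w$. If there is no such $w$, set $\sigma_t=1$. Every point of $K_{t-1}$ is within distance $w$ of $K^w_{t-1}$. Hence, whenever $\sigma_t<1$,
\begin{equation}\label{eq:depth}
\tilde g_t\le0\text{ on }K_{t-1}^w\text{ for all }w\ge\sigma_t,\qquad
\tilde g_t(c_t)\le0,\qquad
\tilde g_t\le\sigma_t\text{ on }K_{t-1}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Deep cuts]\label{lem:deep}
For every $w\in(0,1]$, we have $\sum_{t:\,\sigma_t\ge w}\max_{K_{t-1}}\tilde g_t\le C_d\,w^{-(d-1)/2}$.
\end{lemma}

\subsection{Design and Analysis of the Policy}
The policy takes a non-decreasing sequence $R_t$ with $1\le R_t\le t$. This is the additive slack allowed in the regret. The two main choices are $R_t=1$ and $R_t=\sqrt t$.

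\medskip\hrule\medskip
\noindent\textbf{Pre-processing:} Rescale the actions and the functions so that $D=G=1$. After round $t$, take a subgradient $\nabla_t$ of $f_t$ at $x_t$, and linearize the constraint:
\[
\tilde g_t(x)=g_t(x_t)+\ip{\nabla g_t(x_t)}{x-x_t}.
\]
Starting from $K_0=\X$, this defines $K_t$, $c_t$ and $\sigma_t$ as above. Since $\tilde g_t\le g_t$, we have $K_t\supseteq S_t$.
\medskip\hrule\medskip

\subsubsection{Surrogate cost functions}
Let $\mathcal W=\{1,\frac12,\frac14,\dots\}$. An \emph{expert} is a triple $e=(a,w,u)\in\{1,2,\dots\}\times\mathcal W\times\X$. The prior $\pi$ is the product probability measure that gives $a$ the mass $1/(a(a+1))$, gives $w$ the mass $w/2$, and makes $u$ uniform on $\X$. The expert is \emph{active} on round $t$ if $a\le t$ and $w\le1/R_t$. It has a weight $W_t(e)$ and predicts
\[
z_t(e)=(1-w)\,\Pi_{K_{t-1}}(u)+wc_t\in K_{t-1}^w .
\]
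The predictions are combined into
\begin{equation}\label{eq:mean}
y_t=\frac{\int_{\rm active}w\,W_t(e)\,z_t(e)\,d\pi(e)}{\int_{\rm active}w\,W_t(e)\,d\pi(e)}\in K_{t-1}.
\end{equation}
Algorithm~\ref{alg} marks some rounds as \emph{charged}, and gives each of them a level $w_t\in\mathcal W$ and a multiplier $\lambda_t$. The surrogate cost for experts with parameter $w$ is
\[
\hat f_{t,w}(x)=\begin{cases}
\ip{\nabla_t}{x}+\lambda_t\tilde g_t^+(x)&\text{if $t$ is charged and $w<w_t$},\\
\ip{\nabla_t}{x}&\text{otherwise}.
\end{cases}
\]
Inactive experts keep their weights. Active experts are updated by
\begin{equation}\label{eq:update}
W_{t+1}(e)=W_t(e)\Big(1+\frac w4\big(\hat f_{t,w}(y_t)-\hat f_{t,w}(z_t(e))\big)\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Every-Interval Policy for COCO}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $K_0=\X$, $W_1\equiv1$, and $Q_w=0$ for all $w\in\mathcal W$.
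\FOR{$t=1,2,\dots$}
\STATE Let $s_t$ be the largest $w$ with $Q_w\ge1$, and decrease $Q_{s_t}$ by one. If there is no such $w$, let $s_t=0$.
\STATE Play $x_t=(1-s_t)y_t+s_tc_t$, with $y_t$ as in \eqref{eq:mean}.
\STATE Observe $f_t,g_t$, and compute $\nabla_t,\tilde g_t,K_t,\sigma_t$.
\IF{$\max\{s_t,t^{-2}\}<\sigma_t<1$}
\STATE Mark $t$ as charged. Let $w_t$ be the least element of $\mathcal W$ with $w_t\ge\sigma_t$.
\STATE Set $\lambda_t=\max\{R_t,1/w_t\}/w_t$ and $v_t=\tilde g_t^+(y_t)$.
\STATE Add $\lambda_tv_t/(2w_t)$ to $Q_{w_t}$.
\ENDIF
\STATE Update the weights by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that $t$ is charged and that an active expert has $w<w_t$. Then \eqref{eq:depth} gives
\begin{equation}\label{eq:range}
w\lambda_t\le1/w_t\le t^2,\qquad 0\le w\lambda_t\tilde g_t^+\le1\quad\text{on }K_{t-1}.
\end{equation}
Thus every factor in \eqref{eq:update} lies in $[\frac12,\frac32]$, and all weights stay positive.

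The total weight never increases. Indeed, the linear parts of \eqref{eq:update} integrate to zero by \eqref{eq:mean}. On a charged round, experts with $w\ge w_t$ have $\tilde g_t^+(z_t)=0$ by \eqref{eq:depth}. Therefore
\[
\int_{{\rm active},\,w<w_t}wW_t\big(v_t-\tilde g_t^+(z_t)\big)\,d\pi
\le\int_{\rm active}wW_t\big(v_t-\tilde g_t^+(z_t)\big)\,d\pi\le0,
\]
where the last step is Jensen's inequality. It follows that
\begin{equation}\label{eq:total}
\int W_t\,d\pi\le1\qquad\text{for all }t.
\end{equation}

\subsubsection{The Regret Decomposition Inequality}
Fix $I=[a,b]$, $x^\star\in S_b$, and $w\in\mathcal W$ with $1/(2b)\le w\le1/R_b$. Put $\gamma=b^{-3}$. The experts $(a,w,u)$ with $u\in(1-\gamma)x^\star+\gamma\X$ are active throughout $I$. Their prior mass is at least $w\gamma^d/(2a(a+1))$. By \eqref{eq:total}, one of them, say $e$, satisfies
\begin{equation}\label{eq:logW}
\log W_{b+1}(e)\le\log(8b^{3d+3})\le6\Lambda_b .
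\end{equation}
Write $z_t=z_t(e)$. Projections are non-expansive, so $\|\Pi_{K_{t-1}}(u)-x^\star\|\le\gamma$ for $t\in I$. Hence $\|z_t-x^\star\|\le\gamma+w$. On charged rounds we also have $\tilde g_t^+(z_t)\le\gamma$, because $\tilde g_t(x^\star)\le0$ and $\tilde g_t(c_t)\le0$.

Let $\alpha_t=\ip{\nabla_t}{y_t-z_t}\in[-1,1]$. If $t$ is charged and $w_t>w$, put $\beta_t=\lambda_tv_t$ and $\beta_t'=\lambda_t\tilde g_t^+(z_t)$. Otherwise put $\beta_t=\beta_t'=0$. By \eqref{eq:range}, both $w\beta_t$ and $w\beta'_t$ lie in $[0,1]$, and $\sum_{t\in I}\beta_t'\le b^3\gamma/w=1/w$.

The factor in \eqref{eq:update} is $1+\chi_t$, where $\chi_t=\frac w4(\alpha_t+\beta_t-\beta'_t)$. We have $\chi_t^2\le\frac w8(w\alpha_t^2+\beta_t+\beta_t')$. Since $\log(1+\chi)\ge\chi-\chi^2$ for $\chi\ge-\frac12$,
\begin{equation}\label{eq:prod}
\log(1+\chi_t)\ge\frac w4\Big(\alpha_t-\frac w2\alpha_t^2+\frac12\beta_t-\frac32\beta'_t\Big).
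\end{equation}
Sum over $I$, and use $W_a(e)=1$, the bound \eqref{eq:logW}, and $\ip{\nabla_t}{y_t-x^\star}\le\alpha_t+\gamma+w$. This gives the regret decomposition inequality
\begin{equation}\label{eq:decomp}
\sum_{t\in I}\ip{\nabla_t}{y_t-x^\star}+\frac12\sum_{t\in I}\beta_t\le C\Big(\frac{\Lambda_b}{w}+w|I|\Big).
\end{equation}

Playing $x_t$ in place of $y_t$ adds at most $s_t$ to the linearized cost. We show that the second term of \eqref{eq:decomp} covers this. The rounds with $s_t\le w$ contribute at most $w|I|$. Now consider a level $w'>w$. A charged round has $s_t<w_t$, so $Q_{w'}$ receives a deposit only when $Q_{w'}<1$. Since $v_t\le w_t$, at all times up to $b$ we have
\[
w'Q_{w'}\le w'+\tfrac12\max\{R_b,1/w'\}\le 2/w .
\]
The number of rounds in $I$ with $s_t=w'$ is at most the content of $Q_{w'}$ at the start of $I$ plus its deposits during $I$. A deposit on round $t$, multiplied by $w'$, equals $\beta_t/2$. There are at most $\log_2(2b)$ levels above $w$, so
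\begin{equation}\label{eq:spend}
\sum_{t\in I}s_t\le w|I|+\frac{2\log_2(2b)}{w}+\frac12\sum_{t\in I}\beta_t .
\end{equation}
By convexity, \eqref{eq:decomp} and \eqref{eq:spend} imply $\Reg_I\le C(\Lambda_b/w+w|I|)$. Take $w$ to be the largest element of $\mathcal W$ not exceeding $\min\{1/R_b,\sqrt{\Lambda_b/|I|}\}$. This minimum lies in $[1/b,1]$, so the choice is allowed. We obtain
\[
\Reg_I\le C\big(\sqrt{\Lambda_b|I|}+R_b\Lambda_b\big).
\]

\subsubsection{Bounding the violation}\label{sec:ccv}
Now let $w\in\mathcal W$ be arbitrary. Recall that $x_t\in K_{t-1}^{s_t}\subseteq K_{t-1}$ and $g_t(x_t)=\tilde g_t(x_t)$. We split the rounds of $I$ into three kinds.

First, the rounds with $\sigma_t\ge w$ contribute at most $C_dw^{-(d-1)/2}$, by Lemma~\ref{lem:deep}.

Second, an uncharged round with $\sigma_t<w$ has $\sigma_t\le s_t$ or $\sigma_t\le t^{-2}$. By \eqref{eq:depth}, its violation is zero in the first case and at most $t^{-2}$ in the second. These rounds contribute at most $2$.

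Third, a charged round with $\sigma_t<w$ has level $w_t\le w$. Its violation is at most $v_t$, because $\tilde g_t(c_t)\le0$. Fix a level $w'\le w$ that occurs in $I$, and let $t'$ be the last charged round of that level in $I$. Then $v_{t'}\le w'$. At the start of round $t'$ we have $Q_{w'}<1$, and the queue loses at most one unit per round. So its deposits during $[a,t')$ total at most $|I|$. This yields
\[
\sum_{t\in I\text{ charged},\ w_t=w'}v_t\le w'+2|I|\min\{(w')^2/R_a,\ (w')^3\}.
\]
Summing over $w'\le w$ and adding the three contributions, we get
\[
\CCV_I\le C_dw^{-(d-1)/2}+4+4|I|\min\{w^2/R_a,\ w^3\}.
\]
Finally, choose $w$ within a factor of two of $|I|^{-2/(d+5)}$, or of $\min\{1,(R_a/|I|)^{2/(d+3)}\}$. Undoing the rescaling, we have proved the following theorem.

\begin{theorem}\label{thm:main}
On every interval $I=[a,b]$, Algorithm~\ref{alg} satisfies
\begin{align*}
\Reg_I&\le C\,GD\big(\sqrt{\Lambda_b|I|}+R_b\Lambda_b\big),\\
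\CCV_I&\le C_d\,GD\Big(1+\min\Big\{|I|^{\frac{d-1}{d+5}},\ \big(|I|/R_a\big)^{\frac{d-1}{d+3}}\Big\}\Big).
\end{align*}
\end{theorem}

\begin{remark}
For $R_t=1$, the trivial bound $\Reg_I\le GD|I|$ absorbs the additive term. Then
\[
\Reg_I\le C\,GD\sqrt{d\,|I|\,(1+\log b)},\qquad \CCV_I\le C_d\,GD\,|I|^{\frac{d-1}{d+5}}.
\]
For $R_t=\sqrt t$, every subinterval of $[1,t]$ has regret at most $C\,GD\sqrt t\,\Lambda_t$. For $d\ge2$, summing the violation bound over the blocks $[2^k,2^{k+1})$ gives $\CCV_t\le C_dGD\,t^{(d-1)/(2(d+3))}$. In the plane, the two exponents are $1/7$ and $1/10$.
\end{remark}

\subsection{Optimality}
Both exponents in Theorem~\ref{thm:main} are necessary, even with randomization and a known horizon. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $\X$ be the unit ball, and let $G=1$. Let $A,R\ge1$ and $T\ge C_d\max\{A^2,R\}$. Suppose that on every fixed input sequence of length $T$, a policy has expected regret at most $R+A\sqrt{|I|}$ on each interval $I$ against each $x^\star\in\X^\star$. Then some fixed sequence of linear costs and affine constraints forces
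\[
\E\,\CCV_T\ge c_d\min\Big\{(T/A^2)^{\frac{d-1}{d+5}},\ (T/R)^{\frac{d-1}{d+3}}\Big\}.
\]
\end{theorem}

Since $(d-1)/(d+5)\le1/2$ exactly when $d\le7$, the two theorems give a threshold.

\begin{corollary}
On the unit ball of $\R^d$, a policy with $\tilde O(\sqrt{|I|})$ regret and $\tilde O(\sqrt{|I|})$ CCV on every interval exists if and only if $d\le7$.
\end{corollary}

\section{Extension to Exp-Concave Costs}
Curved costs allow logarithmic regret on every interval. Keep the normalization $G=D=1$, and suppose that for a known $\kappa\in(0,\frac12]$,
\begin{equation}\label{eq:curv}
f_t(x_t)-f_t(u)\le\ip{\nabla_t}{x_t-u}-\kappa\ip{\nabla_t}{x_t-u}^2\qquad\text{for all }u\in\X .
\end{equation}
This holds for $\mu$-strongly convex costs with $\kappa=\min\{\mu,1\}/2$. It holds for $\mu$-exp-concave costs with $\kappa=\min\{\mu,1/4\}/4$ \citep[Lemma~3]{HAK07}. Appendix~\ref{app:exp} describes a variant of Algorithm~\ref{alg} with a single learning rate and proves the following.

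\begin{theorem}\label{thm:exp}
Under \eqref{eq:curv}, there is a horizon-free policy such that, on every interval $I=[a,b]$,
\[
\Reg_I\le C\Lambda_b/\kappa,\qquad \CCV_I\le C_d\,|I|^{\frac{d-1}{d+3}} .
\]
Conversely, let $d\ge2$, $R\ge1$ and $T\ge C_dR$. Suppose that a policy on the unit ball has expected regret at most $R$ on every interval, for all fixed sequences with $1$-Lipschitz, $\frac13$-strongly convex costs. Then one such sequence, with $1$-Lipschitz affine constraints, forces $\E\,\CCV_T\ge c_d(T/R)^{(d-1)/(d+3)}$.
\end{theorem}

\section{The Exact Violation of Projected Gradient Descent}
We return to general $G$ and $D$. Projected OGD starts at any $x_1\in\X$ and plays
\begin{equation}\label{eq:ogd}
x_{t+1}=\Pi_{S_t}\big(x_t-\eta_t\nabla f_t(x_t)\big).
\end{equation}
With $\eta_t=D/(G\sqrt t)$, its regret is $O(GD\sqrt t)$ for all $t$ \citep{VS25,SS26}. The version of \citet{VS25} projects onto $S_{t-1}$ before projecting onto $S_t$. Everything below applies to both versions.

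All iterates after round $t$ lie in $S_t$. So the violation on round $t$ is at most $G$ times the distance from $x_t$ to the convex hull of the later iterates. Reversing time, we need to know how fast a path can grow its own convex hull.

\subsection{A Sharp Inequality for Growing Convex Hulls}
Let $y_0,\dots,y_n\in\R^d$ be any points with diameter at most $D$. Put
\[
L=\sum_{i=1}^n\|y_i-y_{i-1}\|,\qquad \delta_i=\dist\big(y_i,\conv\{y_0,\dots,y_{i-1}\}\big).
\]
We study the support function of the hull. The key lemma says that steps which raise it only on a narrow set of directions contribute little. It is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Narrow steps]\label{lem:narrow}
Let $k\ge1$ and $0<\theta\le1$. On $[-1,1]^k$, let $\ell_i(p)=\ip{\xi_i}{p}+\zeta_i$ for $0\le i\le n$, and let $h_i=\max_{j\le i}\ell_j$. Call $i\ge1$ narrow if $\{\ell_i\ge h_{i-1}\}$ is empty or has $\ell_\infty$-diameter less than $\theta$. Then
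\[
\sum_{i\text{ narrow}}\ \max_p\big(h_i(p)-h_{i-1}(p)\big)\le\theta\sum_{i=1}^n\|\xi_i-\xi_{i-1}\|_1 .
\]
\end{lemma}

We also use an elementary fact. If $\psi\ge0$ is concave on a compact convex set $P\subset\R^r$, then
\begin{equation}\label{eq:cone}
\int_P\psi\ge\frac{\vol_r(P)\,\sup\psi}{r+1},
\end{equation}
because the region under the graph contains the cone over $P$ from any point of the graph. A point has zero-dimensional volume one.

\paragraph{Reduction to a cube.}
If $\delta_i>0$, some unit vector $\nu$ has $\ip{\nu}{y_i-y_j}\ge\delta_i$ for all $j<i$. The same holds for $\nu/\|\nu\|_\infty$, which lies on one of the $2d$ facets of $[-1,1]^d$. We treat each facet separately. After permuting and reflecting coordinates, the facet is $\Omega\times\{1\}$, where $\Omega=[-1,1]^m$ and $m=d-1$. On $\Omega$ define
\[
\ell_i(p)=\ip{(p,1)}{y_i},\qquad h_i=\max_{j\le i}\ell_j,\qquad \Gamma_i=\max_\Omega(h_i-h_{i-1}).
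\]
The indices assigned to this facet have $\delta_i\le\Gamma_i$. It therefore suffices to bound $\sum_i\Gamma_i$.

\paragraph{Classifying the steps.}
Fix $\varepsilon\in(0,1]$. For each $i$ with $\Gamma_i>0$, let $P_i=\{p\in\Omega:\ell_i(p)\ge h_{i-1}(p)\}$. This set is compact and convex. For a set of coordinates $U\subseteq[m]$, let $P_i^U$ be the projection of $P_i$ onto those coordinates.

Build a set $U$ greedily, starting from $U=\emptyset$. Write $r=|U|$. If some fiber of the projection $P_i\to P_i^U$ has extent at least $\varepsilon^{2^r}$ in a coordinate $j\notin U$, add $j$ to $U$. Stop when this is no longer possible, and call the final set the \emph{type} of $i$.

The length of the fibers of $P_i^{U\cup\{j\}}\to P_i^U$ is a concave function on $P_i^U$. By \eqref{eq:cone}, adding $j$ multiplies the volume of the projection by at least $\varepsilon^{2^r}/(r+1)$. So an index of type $U$, with $|U|=r$, satisfies $\vol_r(P_i^U)\ge\varepsilon^{2^r-1}/r!$. For $q\in[-1,1]^U$, let
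\[
\psi_i(q)=\max\{h_i(p)-h_{i-1}(p):p\in\Omega,\ p_U=q\}.
\]
On $P_i^U$ this is a partial maximum of the concave function $\ell_i-h_{i-1}$, so it is concave there. Its maximum is $\Gamma_i$. Using \eqref{eq:cone} again,
\begin{equation}\label{eq:psi}
\int_{[-1,1]^U}\psi_i(q)\,dq\ge\frac{\varepsilon^{2^r-1}}{(r+1)!}\,\Gamma_i .
\end{equation}

\paragraph{Summing over one type.}
Suppose that $r<m$, and fix $q$. The slice $\{p\in\Omega:p_U=q\}$ is a cube of dimension $m-r$. By the stopping rule, every index of type $U$ is narrow on this slice for $\theta=\varepsilon^{2^r}$. The slopes of the restricted affine functions have total $\ell_1$-variation at most $\sqrt dL$. Lemma~\ref{lem:narrow} gives $\sum_{i\text{ of type }U}\psi_i(q)\le\varepsilon^{2^r}\sqrt dL$. Integrating over $q$ and applying \eqref{eq:psi},
\[
\sum_{i\text{ of type }U}\Gamma_i\le2^r(r+1)!\,\sqrt d\,\varepsilon L .
\]
If $r=m$, then $\psi_i=h_i-h_{i-1}$. These functions sum to at most $h_n-h_0\le\sqrt dD$. Hence \eqref{eq:psi} gives
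\[
\sum_{i\text{ of type }[m]}\Gamma_i\le2^md!\,\sqrt d\,\varepsilon^{1-2^m}D .
\]
Since $\sum_U2^{|U|}=3^m$, adding over all types and facets proves the following.

\begin{theorem}\label{thm:hull}
Let $M_d=2d^{3/2}3^{d-1}d!$. For every polygonal path $y_0,\dots,y_n$ in $\R^d$ with length $L$ and diameter at most $D$, and for every $\varepsilon\in(0,1]$,
\[
\sum_{i=1}^n\dist\big(y_i,\conv\{y_0,\dots,y_{i-1}\}\big)\le M_d\big(\varepsilon L+\varepsilon^{1-2^{d-1}}D\big).
\]
In particular, if $L\ge D$, the sum is at most $2M_dD\,(L/D)^{1-2^{1-d}}$.
\end{theorem}

\subsection{Matching Bounds on the Violation}
Let $V=\sum_{\tau\le t}\dist(x_\tau,S_\tau)$ and $H=G\sum_{\tau\le t}\eta_\tau$. Non-expansiveness gives $\|x_{\tau+1}-\Pi_{S_\tau}(x_\tau)\|\le\eta_\tau G$. So the path $x_{t+1},x_t,\dots,x_1$ has length at most $V+H$. Theorem~\ref{thm:hull} yields
\[
V\le M_d\big(\varepsilon(V+H)+\varepsilon^{1-2^{d-1}}D\big).
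\]
Choose $\varepsilon=(2M_d)^{-1}(1+H/D)^{-2^{1-d}}$. Then $M_d\varepsilon V\le V/2$, and rearranging gives $V\le C_dD(1+H/D)^{1-2^{1-d}}$. Since $\CCV_t\le GV$, this proves the upper bounds in the next theorem. The lower bound is proved in Appendix~\ref{app:ogd}.

\begin{theorem}\label{thm:ogd}
For any non-negative step sizes and every $t\ge1$, projected OGD satisfies
\[
\CCV_t\le C_d\,GD\Big(1+\frac GD\sum_{\tau\le t}\eta_\tau\Big)^{1-2^{1-d}} .
\]
For $\eta_t=D/(G\sqrt t)$, this gives $\CCV_t\le C_d\,GD\,t^{1/2-2^{-d}}$. Conversely, take these step sizes, let $d\ge2$, and let $\X$ be a Euclidean ball. For every $T\ge C_d$, some sequence of linear costs and affine constraints forces $\CCV_T\ge c_d\,GD\,T^{1/2-2^{-d}}$.
\end{theorem}

\begin{remark}
For $\mu$-strongly convex costs, the step sizes $\eta_t=1/(\mu t)$ give $O(\log t)$ regret. Theorem~\ref{thm:ogd} then gives $\CCV_t=O((\log t)^{1-2^{1-d}})$, which improves the $O(\log t)$ bound of \citet{SS26} for this algorithm.
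\end{remark}

\begin{remark}
By Theorem~\ref{thm:hull}, any policy that plays $x_t\in S_{t-1}$ and moves a total distance $L\ge D$ has CCV at most $C_dGD(L/D)^{1-2^{1-d}}$. The path in Appendix~\ref{app:ogd} shows that this exponent cannot be lowered.
\end{remark}

\section{Conclusion}
We determined, in each fixed dimension, the exponent of the violation needed for low regret on every interval. We also found the exact worst-case violation of projected gradient descent. The interval results are tight up to logarithmic factors, and the gradient descent result is tight up to constants. These constants grow quickly with $d$. Algorithm~\ref{alg} uses centroids and integrals over its experts, and we make no claim about its running time. Our lower bounds concern interval regret and projected OGD. They do not restrict other policies that control regret only on prefixes.

\begin{thebibliography}{99}\small
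\bibitem[Balasundaram et~al.(2026a)]{BMV26a} H.~Balasundaram, K.~K. Mahendran, and R.~Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
\bibitem[Balasundaram et~al.(2026b)]{BMV26b} H.~Balasundaram, K.~K. Mahendran, and R.~Vaze. Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.
\bibitem[Daniely et~al.(2015)]{DGS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Flaxman et~al.(2005)]{FKM05} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Gaillard et~al.(2014)]{GSE14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
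\bibitem[Guo et~al.(2022)]{GLWY22} H.~Guo, X.~Liu, H.~Wei, and L.~Ying. Online convex optimization with hard constraints: towards the best of two worlds and beyond. \emph{NeurIPS}, 2022.
\bibitem[Hazan et~al.(2007)]{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Seshadhri(2009)]{HS09} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
\bibitem[Jun et~al.(2017)]{JOWW17} K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett. Improved strongly adaptive online learning using coin betting. \emph{AISTATS}, 2017.
\bibitem[Koolen and van Erven(2015)]{KE15} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem[Liu et~al.(2021)]{LPS21} A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021.
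\bibitem[Mahdavi et~al.(2012)]{MJY12} M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{JMLR}, 13, 2012.
\bibitem[Mannor et~al.(2009)]{MTY09} S.~Mannor, J.~Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 10, 2009.
\bibitem[Manselli and Pucci(1991)]{MP91} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geometriae Dedicata}, 38, 1991.
\bibitem[Sarkar and Chakrabartty(2026)]{SC26} D.~Sarkar and A.~Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
\bibitem[Sarkar and Sinha(2025)]{SS25} D.~Sarkar and A.~Sinha. Optimal anytime algorithms for online convex optimization with adversarial constraints. arXiv:2510.22579, 2025.
\bibitem[Sarkar and Sinha(2026)]{SS26} D.~Sarkar and A.~Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.
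\bibitem[Schneider(2014)]{Sch14} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem[Sinha and Vaze(2024)]{SV24} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\bibitem[Sinha and Vaze(2025)]{SV25} A.~Sinha and R.~Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2025.
\bibitem[Stepanov and Teplitskaya(2017)]{ST17} E.~Stepanov and Y.~Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.}, 96, 2017.
\bibitem[Vaze and Sinha(2025)]{VS25} R.~Vaze and A.~Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv:2502.05019, 2025.
\end{thebibliography}

\appendix
\section{Supporting Lemmas}\label{app:lemmas}
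We use two classical facts \citep[see][]{Sch14}. First, the centroid of a compact convex set in $\R^d$ is at distance at least $\omega/(d+1)$ from any supporting hyperplane, where $\omega$ is the width in the normal direction. Second, by John's theorem, every convex body $A$ with non-empty interior satisfies $z+E\subseteq A\subseteq z+dE$ for some point $z$ and some origin-centered ellipsoid $E$.

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Consider a round with $\sigma_t\ge w$. Then $\tilde g_t$ is positive somewhere on $K_{t-1}$. It is non-positive on $K_t\ne\emptyset$, so its gradient is non-zero. Let $\omega_t$ be the width of $K_{t-1}$ along this gradient, and put
\[
\Delta_t=\max_{K_{t-1}}\tilde g_t/\|\nabla\tilde g_t\|,\qquad \rho_t=\Delta_t/\omega_t .
\]
Then $\max_{K_{t-1}}\tilde g_t\le\Delta_t\le\omega_t\le1$. Passing from $K_{t-1}$ to $K_{t-1}^{w'}$ lowers the support function in this direction by at least $w'\omega_t/(d+1)$. Hence $\sigma_t\le(d+1)\rho_t$, and so $\rho_t\ge w/(d+1)$.

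Fix $j\ge0$, put $r=2^{-j}$, and restrict attention to the rounds above with $\omega_t\in(r/2,r]$. Let $A_t=K_t+rB$, where $B$ is the unit ball. The volumes of these sets lie between $r^d\vol B$ and $2^d\vol B$. Group the rounds by the value of $\lfloor\log_2\vol A_{t-1}\rfloor$. There are at most $d(j+1)+1$ groups.

The width of $A_{t-1}$ along $\nabla\tilde g_t$ is $\omega_t+2r\le5\omega_t$. So passing from $A_{t-1}$ to $A_t$ moves a supporting hyperplane inwards by at least a fraction $\rho_t/5$ of the corresponding width. This fraction is unchanged by invertible affine maps.

Take one group, with first round $t_0$. By John's theorem, we may apply an affine map so that $B\subseteq A_{t_0-1}\subseteq dB$. For every $t$ in the group, $A_{t-1}$ lies in $dB$ and has volume at least $\frac12\vol B$. Its width in every direction is therefore at least $c_d$. So round $t$ lowers the support function by at least $c_d\rho_t$ in some unit direction.

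Place a unit ball at a point of $A_{t-1}$ that is extreme in this direction. A cap of this ball of height $c_d\rho_t$ lies in $(A_{t-1}+B)\setminus(A_t+B)$. The cap has volume at least $c_d\rho_t^{(d+1)/2}$. These set differences are disjoint and lie in $(d+1)B$. Hence $\sum\rho_t^{(d+1)/2}\le C_d$ over the group, and
\[
\sum_{t\text{ in the group}}\Delta_t\le r\Big(\frac{d+1}{w}\Big)^{\frac{d-1}2}\sum_{t\text{ in the group}}\rho_t^{\frac{d+1}2}\le C_d\,r\,w^{-\frac{d-1}2}.
\]
The lemma follows because $\sum_{j\ge0}(d(j+1)+1)2^{-j}$ is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
For a continuous convex function $h$ on the cube and a slope $\xi\in\R^k$, write $\varphi_\xi(p)=h(p)-\ip{\xi}{p}$. Define
\[
F_0(\xi)=\min_p\varphi_\xi(p),\qquad
F_1(\xi)=\min_{\|p-p'\|_\infty\ge\theta}\max\{\varphi_\xi(p),\varphi_\xi(p')\}.
\]
The potential $\Phi(h,\xi)=F_1(\xi)-F_0(\xi)$ is non-negative and continuous in $\xi$. We claim that
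\begin{equation}\label{eq:lip}
\Phi(h,\xi+v)\le\Phi(h,\xi)+\theta\|v\|_1 .
\end{equation}

Suppose that $\Phi(h,\xi)>0$. The set $\{\varphi_\xi<F_1(\xi)\}$ is then non-empty, and its $\ell_\infty$-diameter is at most $\theta$. By convexity its closure is $Z=\{\varphi_\xi\le F_1(\xi)\}$, so $Z$ also has diameter at most $\theta$. Let $p,p'\in Z$ attain $F_1(\xi)$. For $\tau>0$, let $q_\tau$ minimize $\varphi_{\xi+\tau v}$. Then
\[
F_1(\xi+\tau v)\le F_1(\xi)-\tau\min\{\ip vp,\ip v{p'}\},\qquad
F_0(\xi+\tau v)\ge F_0(\xi)-\tau\ip{v}{q_\tau}.
\]
As $\tau\downarrow0$, every limit point of $q_\tau$ minimizes $\varphi_\xi$, and so lies in $Z$. Therefore
\[
\limsup_{\tau\downarrow0}\frac{\Phi(h,\xi+\tau v)-\Phi(h,\xi)}{\tau}\le\theta\|v\|_1 .
\]
This bound on the upper right derivative holds wherever $\Phi$ is positive. Apply it on the segment from $\xi$ to $\xi+v$, starting from the last zero of $\Phi$ if there is one. This proves \eqref{eq:lip}.

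Now follow the potential along the sequence. It starts at $\Phi(h_0,\xi_0)=0$. At step $i$, first change the slope from $\xi_{i-1}$ to $\xi_i$. By \eqref{eq:lip}, the potential rises by at most $\theta\|\xi_i-\xi_{i-1}\|_1$.

Next change $h_{i-1}$ to $h_i$. This replaces $\varphi_{\xi_i}$ by $\max\{\varphi_{\xi_i},\zeta_i\}$. The potential becomes $\max\{F_1,\zeta_i\}-\max\{F_0,\zeta_i\}$, so it does not rise. If $i$ is narrow, the set $\{\varphi_{\xi_i}\le\zeta_i\}=\{\ell_i\ge h_{i-1}\}$ contains no two points at distance $\theta$ or more. Then $\zeta_i<F_1$, and the potential falls by exactly
\[
(\zeta_i-F_0)^+=\max_p\big(h_i(p)-h_{i-1}(p)\big).
\]
The potential stays non-negative, so its total fall is at most its total rise.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We follow the layered construction of \citet{SS26}. Let $0<\delta\le1/4$, and take a maximal $2\sqrt\delta$-separated set of unit vectors. Distinct vectors in it have inner product at most $1-2\delta$. The \emph{targets} are the points $r\nu$, where $\nu$ is in this set and $r=1-j\delta$ for an integer $0\le j\le1/(2\delta)$. Their number $N$ satisfies $c_d\le N\delta^{(d+1)/2}\le C_d$. List them in order of decreasing radius. Since $r\ge1/2$, every target $y$ listed after $r\nu$ satisfies $\ip{\nu}{y}\le r-\delta$.

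Let $\ell=\lceil\max\{4R/\delta,16A^2/\delta^2\}\rceil$, so that $\ell\delta/2\ge R+A\sqrt\ell$. Choose
\[
\delta=C_d\max\big\{(R/T)^{2/(d+3)},\ (A^2/T)^{2/(d+5)}\big\},
\]
with the constant large enough that $N\ell\le T$. The assumption on $T$ ensures $\delta\le1/4$.

The input has one phase for each target. In the phase of $r\nu$, the cost is $f_t(x)=-\ip{\nu}{x}$. The constraint is $g_t\equiv0$ until the first round with $\E\ip{\nu}{x_t}\ge r-\delta/2$. On that round the constraint is $g_t(x)=\ip{\nu}{x}-(r-\delta)$, and the phase ends. After the last phase, repeat the last cost with zero constraints. The law of $x_t$ depends only on the earlier inputs, so this defines a fixed sequence. The origin satisfies every constraint.

Each phase ends within $\ell$ rounds. Otherwise, take the first phase that does not, and continue its cost with zero constraints up to round $T$. Its target is feasible for that whole sequence. The expected regret against the target on the first $\ell$ rounds of the phase exceeds $\ell\delta/2\ge R+A\sqrt\ell$, which is a contradiction.

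So all $N$ phases finish by round $T$, and each has expected violation at least $\delta/2$. Thus $\E\,\CCV_T\ge N\delta/2\ge c_d\delta^{-(d-1)/2}$, as claimed.\qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
Modify Algorithm~\ref{alg} as follows. Experts are pairs $(a,u)$, with the same priors on $a$ and $u$, and are active when $a\le t$. They predict $z_t=\Pi_{K_{t-1}}(u)$ and use $\kappa$ in place of $w$ in \eqref{eq:mean} and \eqref{eq:update}. On a charged round, set $\lambda_t=1/w_t$, include $\lambda_t\tilde g_t^+$ in the surrogate cost of every expert, and deposit $\lambda_tv_t/(4w_t)$ in $Q_{w_t}$.

\paragraph{Regret.}
On charged rounds, $0\le\lambda_t\tilde g_t^+\le1$ on $K_{t-1}$. So \eqref{eq:total}, \eqref{eq:logW} and \eqref{eq:prod} hold as before, with $w=\kappa$. Here $\beta_t=\lambda_tv_t$ and $\beta'_t=\lambda_t\tilde g_t^+(z_t)$ on all charged rounds. Since $\sum_{t\in I}\beta'_t\le b^3\gamma=1$, we get
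\[
\sum_{t\in I}\Big(\alpha_t-\frac\kappa2\alpha_t^2\Big)+\frac12\sum_{t\in I}\beta_t\le C\Lambda_b/\kappa .
\]
Let $r_t=\ip{\nabla_t}{x_t-x^\star}$. Then $|r_t-\alpha_t|\le s_t+\gamma\le2$, and so $r_t^2\ge\alpha_t^2/2-2(s_t+\gamma)$. By \eqref{eq:curv},
\[
f_t(x_t)-f_t(x^\star)\le r_t-\kappa r_t^2\le\alpha_t-\frac\kappa2\alpha_t^2+2(s_t+\gamma).
\]
Only levels $w'>b^{-2}$ are used up to round $b$, and each has $w'Q_{w'}\le5/4$. As in \eqref{eq:spend}, this gives $\sum_{t\in I}s_t\le\frac14\sum_{t\in I}\beta_t+C\Lambda_b$. These three bounds imply $\Reg_I\le C\Lambda_b/\kappa$.

\paragraph{Violation.}
A deposit now equals $v_t/(4w_t^2)$. The argument of Section~\ref{sec:ccv} gives $\CCV_I\le C_dw^{-(d-1)/2}+4+8|I|w^2$ for every $w\in\mathcal W$. Take $w$ within a factor of two of $|I|^{-2/(d+3)}$.

\paragraph{Lower bound.}
In Appendix~\ref{app:lower}, use the cost $f(x)=\|x-2\nu\|^2/6$ in the phase of $r\nu$. It is $1$-Lipschitz and $\frac13$-strongly convex on the unit ball. By convexity,
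\[
f(x)-f(r\nu)\ge\frac{2-r}{3}\big(r-\ip\nu x\big).
\]
Until the phase ends, the expected regret per round against the target therefore exceeds $\delta/6$. So the same argument applies with $\ell=\lceil6R/\delta\rceil$ and $\delta=C_d(R/T)^{2/(d+3)}$.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:ogd}}\label{app:ogd}
By scaling, let $\X$ be the unit ball and let $G=1$, so that $\eta_t=2/\sqrt t$. We place grids on a stack of paraboloids whose curvatures differ greatly from one coordinate to the next.

\paragraph{The points.}
Let $m=d-1$ and let $N\ge2$ be an integer. Put
\[
n_k=N^{2^{k-1}}\quad(1\le k\le m),\qquad P=N^{2^m},\qquad \delta=\frac1{2dP}.
\]
Then $n_k^2\le P$ and $\prod_{l\ge k}n_l=P/n_k$. For integers $1\le j\le P$ and $1\le i_k\le n_k$, define
\[
y(j,i)=\delta\Big(n_1i_1,\ \dots,\ n_mi_m,\ j+\sum_{k=1}^mi_k^2\Big).
\]
These $P^2/N$ points lie in the unit ball. List them in lexicographic order of $(j,i_m,\dots,i_1)$, so that $i_1$ changes fastest.

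\paragraph{The path is short.}
The index $i_k$ sweeps through its range $P\prod_{l>k}n_l=P^2/n_k^2$ times. In one sweep and the following reset, each of $n_ki_k$ and $i_k^2$ has total variation at most $2n_k^2$. So this index contributes at most $4\delta P^2$ to the length of the path. The index $j$ contributes at most $\delta P$. The total length is at most $4d\delta P^2=2P$.

\paragraph{Each point can be cut off.}
For $y=y(j,i)$, define the linear function $\phi_y(x)=x^{(d)}-\sum_k(2i_k/n_k)x^{(k)}$, where $x^{(k)}$ is the $k$th coordinate of $x$. Its gradient has norm at most $2\sqrt d$. For every later point $y'=y(j',i')$,
\[
\phi_y(y')-\phi_y(y)=\delta\Big(j'-j+\sum_k(i'_k-i_k)^2\Big)\ge\delta .
\]
Hence $g_y(x)=(\phi_y(y)+\delta-\phi_y(x))/(2\sqrt d)$ is $1$-Lipschitz. It equals $\delta/(2\sqrt d)$ at $y$ and is non-positive at all later points.

\paragraph{Steering the algorithm.}
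The adversary treats the points in order and leaves the last one uncut, so $\X^\star\neq\emptyset$. Let $y$ be the current point. While $x_t\ne y$, the adversary reveals $g_t\equiv0$ and
\[
f_t(x)=\frac{\ip{x_t-y}{x}}{\max\{\eta_t,\|x_t-y\|\}} .
\]
Both $x_t$ and $y$ lie in $S_t$, so no projection occurs. The iterate moves towards $y$ by $\min\{\eta_t,\|x_t-y\|\}$. When $x_t=y$, the adversary reveals $f_t\equiv0$ and $g_t=g_y$. The next point of the list lies in $S_t$, so the projection does not increase the distance to it.

Up to round $T$ we have $\eta_t\ge2/\sqrt T$. The total distance to be covered, including the approach to the first point, is at most $2P+2$. Each point also needs at most one partial step and one cut. So the number of rounds needed is at most
\[
2P^2/N+(P+1)\sqrt T .
\]
Take $N=\lfloor(\sqrt T/4)^{2^{-m}}\rfloor$, which is at least $2$ for $T\ge C_d$. Then $P\le\sqrt T/4$, and the construction ends within $T$ rounds. Use zero costs and constraints afterwards. We conclude that
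\[
\CCV_T\ge\Big(\frac{P^2}{N}-1\Big)\frac{\delta}{2\sqrt d}\ge c_d\,N^{2^m-1}\ge c_d\,T^{\frac12-2^{-d}} .
\]
This proves the lower bound.\qed

\end{document}
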